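\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title[Alternating projections in non-negative tomography]{Alternating projections in non-negative tomography can fail to converge in norm with three directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study alternating projections for the problem of finding a non-negative function in $L^2(\Omega)$ with prescribed line integrals in $d$ directions, where $\Omega\subset\R^2$ is bounded and open. For any $d\geq3$ distinct directions and any $\varepsilon\in(0,1)$, we construct a continuous, compactly supported, non-zero function $z\geq0$ such that the iterates computed from its data and started at $0$ stay at distance at least $(1-\varepsilon)\|z\|$ from every solution. For $d\leq2$ we prove norm convergence from every starting point, provided $\Omega$ is a Lipschitz domain and the problem has a compactly supported solution. Both results also hold for cyclic projections and for the non-negative ART and SIRT algorithms.
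\end{abstract}
\maketitle

\section{Introduction}
Let $A$ and $B$ be intersecting closed convex subsets of a Hilbert space $X$. The \emph{convex feasibility problem} asks for a point of $A\cap B$, and its oldest algorithm is the \emph{alternating projection sequence} $a^{n+1}=P_A(b^n)$, $b^{n+1}=P_B(a^{n+1})$. This sequence converges in norm for two subspaces, by a theorem of von Neumann \cite{vN}, and weakly in general, by a theorem of Bregman \cite{Br}. Hundal \cite{Hu} showed that norm convergence can fail; see also \cite{Ko}, and \cite{BT,BLW} for recent examples concerning Ces\`aro means and the Douglas--Rachford algorithm. In these examples one of the sets is designed for the purpose. It is therefore natural to ask, with Borwein, Sims and Tam \cite{BST}, what happens for the sets which occur in practice.

The model usually considered is the \emph{moment problem}, where $B=X^+$ is the cone of a Hilbert lattice and $A$ is an affine subspace of finite codimension. Bauschke and Borwein \cite{BB} proved norm convergence in codimension $1$, and also when the normal space of $A$ has a positive orthogonal projection or meets $X^+$ only at $0$. They conjectured it for every finite codimension (see \cite{BST,BDDM}); that conjecture is not addressed here. Battistoni and Miglierina \cite{BM} proved norm convergence for linear subspaces defined by finitely many \emph{disjoint} vectors, and proposed to study how far the supports may be allowed to overlap.

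Image reconstruction provides the basic example of disjoint constraints, since integrals along parallel lines involve disjoint parts of the unknown function. With $d$ directions one has $d$ such families, and each point is involved in exactly $d$ constraints. The codimension is now infinite, but the operator is explicit and only the data can vary. Projecting on these constraints and then taking the positive part is the principle of the constrained algebraic reconstruction technique (ART) \cite{GBH}, of its simultaneous version (SIRT) \cite{Gi}, and of restoration by convex projections \cite{YW}. Without the positive part, norm convergence is classical \cite{HS}.

The goal of this paper is to find the number of directions at which norm convergence is lost when the positive part is taken. We work in $L^2(\Omega)$, with $\Omega\subset\R^2$ non-empty, bounded and open, and we prove the following.
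\begin{itemize}
\item For \emph{every} set of $d\geq3$ directions, norm convergence fails for some continuous and compactly supported object, with starting point $0$. The relative error can stay above $99\%$ forever (Theorem \ref{Three}).
\item For $d\leq2$, norm convergence holds from every starting point if $\Omega$ is a Lipschitz domain and there is a compactly supported solution. The support condition is not needed for the two marginals of a function on a rectangle (Theorem \ref{Two}).
\end{itemize}
We know of no earlier example of failure of norm convergence for these algorithms in tomography.

Three ideas in the construction come from earlier work. Turning a vector by small angles through infinitely many coordinate planes is the mechanism of Baillon \cite{Ba} and Hundal \cite{Hu}. The signed cubes we use are the classical switching components, which go back to Lorentz \cite{Lo}. Encoding a linear system by marginal constraints through binary expansions is in the spirit of De Loera and Onn \cite{DO}. We also recall that the reconstruction of lattice sets becomes NP-hard at the same threshold of three directions \cite{GGP}.

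Section 2 fixes the setting and collects the estimates shared by all the algorithms. Section 3 contains the counterexample, and Section 4 the convergence theorem.

\section{Preliminary notions}
\subsection{X-rays and ghosts}
Let $X\coloneqq L^2(\Omega)$ and $B\coloneqq X^+$, so that $P_B(f)=f^+$. Fix pairwise non-parallel vectors $v_1,\dots,v_d\in\R^2\setminus\{0\}$ and put $\ell_i(x)\coloneqq\det(v_i,x)$. Let $V_i\subset X$ be the closed subspace of the functions of $\ell_i$. The orthogonal projection $E_i$ on $V_i$ averages over the sections of $\Omega$ parallel to $v_i$. We set
\[
V\coloneqq\overline{V_1+\dots+V_d},\qquad \rho(u)\coloneqq\sum_{i=1}^d\|E_iu\|.
\]
A \emph{ghost} is an element of $V^\perp$, that is, a function whose line integrals vanish in the $d$ directions.

Given an \emph{object} $z\in B$, let $A_i\coloneqq z+V_i^\perp$ and $A\coloneqq\bigcap_iA_i=z+V^\perp$. Thus $A\cap B$ consists of the non-negative functions with the same X-rays as $z$.

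\subsection{Results on alternating projections}
By a \emph{projection sequence} starting from $b^0\in X$ we mean $a^{n+1}\coloneqq T_n(b^n)$, $b^{n+1}\coloneqq(a^{n+1})^+$, where one of the following rules is used throughout:
\begin{itemize}
\item $T_n=P_A$ (alternating projections);
\item $T_n=P_{A_d}\cdots P_{A_1}$ (cyclic projections);
\item $T_n=P_{A_i}$ with $i\equiv n+1\pmod d$ (ART);
\item $T_n=\frac1d\sum_iP_{A_i}$ (SIRT).
\end{itemize}
We write $u^n\coloneqq b^n-z$, $q^n\coloneqq b^n-a^{n+1}\in V$ and $r^n\coloneqq(a^{n+1})^-\geq0$, so that
\begin{equation}\label{step}
b^{n+1}=(b^n-q^n)^+=b^n-q^n+r^n.
\end{equation}

\begin{prop}\label{Basic}
Every projection sequence has the following properties.
\begin{itemize}
\item[1)] The sums $\sum_n\|q^n\|^2$, $\sum_n\rho(u^n)^2$ and $\sum_n\langle r^n,z\rangle$ are at most $C\|u^0\|^2$, where $C$ depends only on $d$.
\item[2)] $\|b^{n+1}-y\|^2\leq\|b^n-y\|^2+d\cdot\dist(y,A)^2$ for every $y\in B$.
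\item[3)] $\{a^n\}$ and $\{b^n\}$ converge weakly to the same point of $A\cap B$.
\end{itemize}
\end{prop}

\begin{proof}
Since $b^{n+1}\perp r^n$, we have $\|u^{n+1}\|^2+2\langle r^n,z\rangle\leq\|a^{n+1}-z\|^2$. Moreover
\begin{equation}\label{descent}
\|a^{n+1}-z\|^2\leq\|u^n\|^2-\tfrac1d\|q^n\|^2.
\end{equation}
For the first three rules this follows from Pythagoras' theorem and the Cauchy--Schwarz inequality. For SIRT, the operator $G=\frac1d\sum_iE_i$ satisfies $G^2\leq G$, so the decrease is at least $\langle Gu^n,u^n\rangle\geq\|q^n\|^2$. This bounds the first and third sums. The second is bounded because
\[
\|E_iu^n\|^2=\dist(b^n,A_i)^2\leq2d\,\big(\|u^n\|^2-\|u^{n+d}\|^2\big).
\]
For the first rule this holds since $a^{n+1}\in A_i$, and for SIRT since $E_i\leq dG$. For the other two, a point of $A_i$ is reached from $b^n$ after at most $2d$ projections, and each of them decreases the squared distance to $z$ by at least its squared displacement.

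By \eqref{descent} and $q^n\in V$,
\[
\|a^{n+1}-y\|^2-\|b^n-y\|^2\leq-\tfrac1d\|q^n\|^2+2\langle q^n,y-z\rangle\leq d\cdot\dist(y,A)^2,
\]
and 2) follows because $P_B$ is non-expansive. In particular $\{b^n\}$ is Fej\'er-monotone with respect to $A\cap B$. By 1) its weak cluster points lie in $A\cap B$ and $q^n\to0$, which gives 3).
\end{proof}

\section{Main result: three or more directions}
\begin{thm}\label{Three}
Let $\Omega\subset\R^2$ be non-empty, bounded and open, let $d\geq3$ directions be given, and let $\varepsilon\in(0,1)$. There is a continuous function $z\geq0$, non-zero and compactly supported in $\Omega$, such that each of the four projection sequences starting from $b^0=0$ satisfies
\[
\dist(b^n,A\cap B)\geq(1-\varepsilon)\|z\|\qquad\text{for every }n.
\]
In particular, these sequences converge weakly but not in norm.
\end{thm}

\begin{rmk}
The constant $1$ cannot be exceeded, since $\|b^n-z\|\leq\|z\|$. Moreover, all the maps involved are non-expansive, so norm convergence fails for every starting point with $\|b^0\|<(1-\varepsilon)\|z\|$.
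\end{rmk}

We will construct $z$ together with an orthonormal sequence $\{e_k\}$. Non-negativity and the data will force the coefficients $\langle f-z,e_k\rangle$ to satisfy an infinite list of linear inequalities, each felt much more weakly than the previous one. The algorithm then enforces them one at a time, and this turns $b^n-z$ from $e_k$ to $e_{k+1}$ with almost no loss of norm.

We may assume $0\in\Omega$. After rescaling the $v_i$, and possibly exchanging $v_1$ and $v_2$, we may also assume
\[
v_1+v_2+v_3=0,\qquad\det(v_1,v_2)=1,\qquad|\ell_j(v_i)|\geq1\quad(i\leq3<j).
\]
Then $\ell_1+\ell_2+\ell_3=0$. We use the norm $|x|\coloneqq\max_i|\ell_i(x)|$ on $\R^2$, with open balls $U(p,r)$. The construction depends on a large integer $k_0$. The positive constants $C,c_0,c_1,\dots$ and those implied by $O(\cdot)$ depend only on $\Omega$ and on the directions, and $C$ may change from line to line.

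\subsection{Separated sets and cubes}
Two points are \emph{$i$-aligned} if $\ell_i$ takes the same value at them, and \emph{aligned} if this happens for some $i$. A finite set $F$ is \emph{$\delta$-separated} if:
\begin{itemize}
\item[(S1)] for $p,p'\in F$ and every $i$, the number $|\ell_i(p-p')|$ is $0$ or at least $\delta$;
\item[(S2)] for $p_1,p_2,p_3\in F$, either $|\ell_1(p_1)+\ell_2(p_2)+\ell_3(p_3)|\geq\delta$, or some $p\in F$ is $i$-aligned with $p_i$ for $i=1,2,3$.
\end{itemize}

\begin{lem}\label{Hull}
There is $c_0\in(0,\frac14)$ with the following property. If $F$ is $\delta$-separated, $p_1,\dots,p_d\in F$, and $x\in\R^2$ satisfies $|\ell_i(x-p_i)|<c_0\delta$ for all $i$, then some $p\in F$ is $i$-aligned with $p_i$ for all $i$.
\end{lem}

\begin{proof}
The sum in (S2) equals $\sum_{i\leq3}\ell_i(p_i-x)$, so (S2) gives a point $p$ which works for $i\leq3$. Then $|x-p|\leq Cc_0\delta$. For small $c_0$, (S1) gives $\ell_j(p-p_j)=0$ also for $j>3$.
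\end{proof}

Given $p,p'\in\R^2$ and \emph{parameters} $t_3,\dots,t_d$, define $t_1,t_2$ by $p'-p=t_1v_1+t_2v_2+t_3v_3$. Note that $t_1-t_3$ and $t_2-t_3$ depend only on $p'-p$. The \emph{cube} $W$ from $p$ to $p'$ has vertices and signs
\[
p_S\coloneqq p+\sum_{s\in S}t_sv_s,\qquad\sigma_W(p_S)\coloneqq(-1)^{|S|},\qquad S\subseteq\{1,\dots,d\}.
\]
Its \emph{ends} $p$ and $p'=p_{\{1,2,3\}}$ have opposite signs, and the other vertices are called \emph{inner}. An \emph{$i$-edge} joins $p_S$ to $p_{S\cup\{i\}}$, where $i\notin S$. Since $d\geq3$, the inner vertices span a connected graph.

\begin{lem}\label{Add}
There is $c_1\in(0,1)$ such that the following holds whenever $F$ is $\delta$-separated, has at most $N\geq1$ points, and $\delta\leq c_1R/N^2$.
\begin{itemize}
\item[a)] Every ball of radius $R$ contains a point, aligned with no point of $F$, whose addition keeps $F$ $\delta$-separated.
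\item[b)] If $p,p'\in F$ are not aligned, there is a cube from $p$ to $p'$, with parameters in $[0,R]$, whose addition keeps $F$ $\delta$-separated. Its inner vertices are distinct new points. Each of them is $i$-aligned only with the other vertex of its $i$-edge and, if that vertex is an end, with the points of $F$ which are $i$-aligned with that end.
\end{itemize}
\end{lem}

\begin{proof}
Call \emph{gaps} the differences in (S1) and the sums in (S2). At each step below the new points depend affinely on a variable, and at most $CN^2$ gaps involve them. The linear parts of these gaps lie in a fixed finite set. Hence a non-constant gap has modulus less than $\delta$ only for a proportion $C\delta/R$ of the values of the variable. For small $c_1$ we can thus give all non-constant gaps modulus at least $\delta$, and only the constant ones need to be examined.

In a) the variable is the new point. A constant gap involving it involves no other point, and is harmless.

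In b) we first choose $t_3$ and add the six points $p+t_iv_i$ and $p'-t_iv_i$, $i\leq3$. The slopes of $(\ell_1,\ell_2,\ell_3)$ at these points, as functions of $t_3$, are the six permutations of $(1,-1,0)$. For $i\leq3$, a value of $\ell_i$ with slope $0$ is $\ell_i(p)$ or $\ell_i(p')$, and there is exactly one value with each of the slopes $\pm1$, taken on an $i$-edge. This settles (S1) and the alignments for $i\leq3$.

For $j>3$ the six slopes $\pm\ell_j(v_i)$ are non-zero. Two of them can agree only if $\ell_j(v_a)=\ell_j(v_b)$ with $\{a,b,c\}=\{1,2,3\}$, because $\ell_j(v_a)+\ell_j(v_b)=-\ell_j(v_c)\neq0$. The corresponding gap then has modulus at least $|t_a-t_b|=|\ell_c(p'-p)|\geq\delta$.

Consider a constant gap in (S2). If its three slopes vanish, it is a gap of $F$. Otherwise they are a permutation of $(1,-1,0)$. The two moving values are then taken at one new point $x$, and the gap equals $\ell_i(p_i)-\ell_i(x)$, where $i$ is the third index. Both of these values are taken on $F$. So the gap either has modulus at least $\delta$ or vanishes, and in the latter case $x$ is the required point.

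The same argument, with $\{p,p'\}$ in place of $F$, shows that the set $W$ of the eight vertices obtained so far is $\delta$-separated. For $s=4,\dots,d$ in turn, we now choose $t_s$ and add $W+t_sv_s$ both to the configuration and to $W$. No new value of $\ell_s$ appears. Every other gap which mixes old and new points has slope $\pm\ell_i(v_s)\neq0$ for some $i\neq s$, while the gaps among the new points are those of $W$. Thus both sets remain $\delta$-separated, and only the stated alignments arise. Finally, an inner vertex is adjacent to at most one end, so it cannot be aligned with another point in all directions. It is therefore a new point.
\end{proof}

\subsection{A system of linear inequalities}
Put $\mu_k\coloneqq2^{-8^k}$. We order lexicographically the pairs $\nu=(k,j)$ with $k\geq k_0$ and $0\leq j<2^k$, and we denote by $\nu+1$ the successor of $\nu$. For a real sequence $\gamma=(\gamma_k)_{k\geq k_0}$ set
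\[
\lambda_\nu\coloneqq j2^{-k},\qquad\tau_\nu\coloneqq2^{-(j+1)2^k}\mu_{k+1},\qquad L_\nu(\gamma)\coloneqq\tau_\nu\big((1-\lambda_\nu)\gamma_{k+1}-\lambda_\nu\gamma_k\big).
\]
Note that
\begin{equation}\label{tau}
\tau_{\nu+1}\leq2^{-2^k}\tau_\nu.
\end{equation}

We rewrite the conditions $L_\nu\geq0$ using only the coefficients $\pm1$. In the unknowns $m_k\coloneqq\mu_k\gamma_k$ we have $L_\nu=\beta m_{k+1}-\alpha m_k$, where $\alpha,\beta\in[0,1)$ are multiples of $2^{-D}$ and $D\coloneqq8^{k+1}$. For fixed $k$, define digits $\alpha_n,\beta_n\in\{0,1\}$ by $\alpha=\sum_{n=1}^D\alpha_{jD+n}2^{n-1-D}$, and likewise for $\beta$. Introduce new unknowns $\xi_n,\eta_n,\zeta_n$ for $1\leq n\leq2^kD$, read $\xi_0$ as $m_k$ and $\eta_0$ as $m_{k+1}$, and consider
\begin{gather}
\xi_n-\xi_{n-1}\geq0,\qquad\eta_{n-1}-\eta_n\geq0,\qquad\zeta_{n-1}+\beta_n\eta_n-\alpha_n\xi_n-\zeta_n-\zeta_n\geq0,\label{aux}\\
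\zeta_{(j+1)D}\geq0\qquad(0\leq j<2^k).\label{test}
\end{gather}
The term $\zeta_{n-1}$ is omitted when $n\equiv1\pmod D$, and so are the terms with digit $0$. We call \eqref{test} the \emph{test} $(k,j)$. These inequalities, the new unknowns and $m_k$ have \emph{level} $k$. There are $O(16^k)$ of them. In the union of all levels, each inequality has at most five terms and each unknown occurs at most three times.

Unrolling the recursions gives two facts.
\begin{itemize}
\item[(I)] If all the left-hand sides of level $k$ are at least $-e$, where $e\geq0$, then $L_{(k,j)}(\gamma)\geq-C16^ke$ for all $j$. Indeed $\xi_n\geq m_k-ne$ and $\eta_n\leq m_{k+1}+ne$, whence $\zeta_{(j+1)D}\leq L_{(k,j)}(\gamma)+(2^{k+1}D+1)e$.
\item[(II)] Given $\gamma$, there are unique values of the new unknowns which turn \eqref{aux} into equalities. Those of level $k$ have modulus at most $|m_k|+|m_{k+1}|$, and the left-hand side of the test $\nu$ is $L_\nu(\gamma)$.
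\end{itemize}

\subsection{Drawing the system in the plane}
We start from the set $\{0\}$ and, for $k=k_0,k_0+1,\dots$, we add the following \emph{points of level $k$} by means of Lemma \ref{Add}.
\begin{itemize}
\item For each inequality of level $k$ we add one point, its \emph{hub}.
\item For each unknown $\kappa$ of level $k$ we add two points and a cube $W_\kappa$ from the first one, its \emph{base}, to the second. The base of $m_k$ is denoted by $p^k$. In the single cube $W_{m_{k_0}}$ we reverse all the signs.
\item For each occurrence of $\kappa$ in an inequality we select a vertex of $W_\kappa$, its \emph{port}, whose sign is that of the occurrence. The ports are distinct and differ from the base, which is possible because a cube has at least four vertices of each sign. We then add a cube, called a \emph{wire}, from the hub of that inequality to the port.
\end{itemize}
In the last step the hub has level $k$ or $k-1$, and by Lemma \ref{Add} it is not aligned with the port.

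Let $F_k$ consist of $0$ and the points of level at most $k$. It has at most $N_k\coloneqq C_116^k$ points, for a suitable constant $C_1$. Put $\delta_0\coloneqq1$ and $\delta_k\coloneqq c_1c_2\delta_{k-1}/N_k^2$. At level $k$ we apply Lemma \ref{Add} with $\delta=\delta_k$, $R=c_2\delta_{k-1}$ and the ball $U(0,R)$. If $c_2\in(0,1)$ is small enough, then
\begin{equation}\label{scales}
\begin{gathered}
F_k\text{ is }\delta_k\text{-separated},\qquad\delta_k\geq2^{-Ck^2},\\
|p|<\tfrac12c_0\delta_{k-2}\quad\text{for every point $p$ of level }k.
\end{gathered}
\end{equation}
The essential feature is that the distances decay only like $2^{-Ck^2}$, which is much slower than the ratios in \eqref{tau}.

Let $F$ be the set of all the added points. None of them is aligned with $0$. An \emph{$i$-line} is a maximal set of $i$-aligned points of $F$, and its level is the least level of its points. By Lemma \ref{Add}, the $i$-lines are the connected components of the graph of $i$-edges. So an $i$-line is of one of three kinds:
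\begin{itemize}
\item an edge between two inner vertices of a wire;
\item a hub, together with at most five inner vertices of wires;
\item an edge of some $W_\kappa$, together with at most two inner vertices of wires.
\end{itemize}
For an $i$-line $\Lambda$ of level $k$, let $I_\Lambda$ be the open interval with centre $\ell_i(\Lambda)$ and radius $R_k\coloneqq\frac12c_0\delta_{k+d}$.

\begin{lem}\label{Strips}
Distinct $i$-lines have disjoint intervals. If $x\in\R^2$ and, for every $i$, $\Lambda_i$ is an $i$-line with $\ell_i(x)\in I_{\Lambda_i}$, then $\Lambda_1,\dots,\Lambda_d$ have a common point.
\end{lem}

\begin{proof}
Choose $p_i\in\Lambda_i$ of least level, and let $k$ be the least of these levels. There is $h\in\{k,\dots,k+d-1\}$ such that no $p_i$ has level $h+1$. Replace by $0$ each $p_i$ of level at least $h+2$. By \eqref{scales}, the resulting points $p_i'\in F_h$ satisfy $|\ell_i(x-p_i')|<c_0\delta_h$. Lemma \ref{Hull} gives $p\in F_h$ which is $i$-aligned with $p_i'$ for all $i$. One of the $p_i'$ has level $k$, so $p\neq0$. Hence no point was replaced, and $p$ is the common point. The first claim follows in the same way, using two points and (S1).
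\end{proof}

\subsection{From points to functions}
Let $r_k\coloneqq c_3R_{k+1}$, with $c_3\in(0,1)$ fixed below. Then $r_k\geq2^{-Ck^2}$.

We first replace $p^k$ by a set with very short sections. By Lemma \ref{Add} a), the ball $U(p^k,r_k/2)$ contains $\mu_k^{-1/4}$ pairwise non-aligned points which form a $\delta'$-separated set, with $\delta'=\frac12c_1r_k\mu_k^{1/2}$. Let $P_k$ be the union of the open balls of area $\mu_k^{9/4}$ centred at these points. Their radius is a constant multiple of $\mu_k^{9/8}$, which is less than $c_0\delta'$ if $k_0$ is large. The balls therefore have disjoint images under each $\ell_i$, and Lemma \ref{Hull} gives
\begin{equation}\label{peak}
P_k=\bigcap_i\ell_i^{-1}(\ell_i(P_k))\subseteq U(p^k,r_k),\qquad|P_k|=\mu_k^2.
\end{equation}
Fix a compact set $P_k'\subset P_k$ with $|P_k'|\geq\mu_k^2/(1+\mu_k)$.

For an $i$-line $\Lambda$, put $J_\Lambda\coloneqq\ell_i(P_k)\subseteq I_\Lambda$ if $\Lambda$ contains some $p^k$, and $J_\Lambda\coloneqq I_\Lambda$ otherwise. The \emph{cell} of $p\in F$ is
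\[
\Gamma_p\coloneqq\{x\colon\ell_i(x)\in J_{\Lambda_i(p)}\text{ for all }i\},
\]
where $\Lambda_i(p)$ is the $i$-line through $p$. The cells are open and pairwise disjoint, and $\Gamma_{p^k}=P_k$ by \eqref{peak}. For large $k_0$ they all lie in one compact subset of $\Omega$. If $J_i$ is the union of the sets $J_\Lambda$ over all $i$-lines, Lemma \ref{Strips} gives
\begin{equation}\label{H}
H\coloneqq\bigcup_{p\in F}\Gamma_p=\bigcap_i\ell_i^{-1}(J_i).
\end{equation}

Next we perturb each $p\in F$ to a random point $Y_p$. The point $Y_{p^k}$ is uniform on $P_k'$. If $p$ has level $k$ and is a hub or any other end of some $W_\kappa$, then $Y_p$ is uniform on $U(p,r_k)$. To each parameter of a cube added at level $k$ we add a uniform variable on $[-r_k,r_k]$. All these choices are independent. The inner vertices are then recomputed from the perturbed ends and parameters, first for the cubes $W_\kappa$ and then for the wires.

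A point of level $k$ moves by at most $Cr_{k-1}$, which is at most $R_k/2$ for small $c_3$. Moreover, $\ell_i(Y_p)$ is the same for all the points of an $i$-line. Hence $Y_p$ takes its values in a compact subset of $\Gamma_p$.

\begin{lem}\label{Density}
Each $Y_p$ has a bounded density $\chi_p$. If $k_0$ is large and $p\neq p^k$ has level $k$, then $\chi_p\leq\mu_k^{-9/10}$. If $p$ is a hub of level $k$, then $\chi_p\leq2^{Ck^2}$.
\end{lem}

\begin{proof}
The claims are clear for the points which are uniform on a ball. The sections of $P_k$ in the $d$ directions have length at most $C\mu_k^{9/8}$, so $\ell_i(Y_{p^k})$ has density at most $C\mu_k^{-7/8}$.

Consider a cube added at level $k$, and suppose that the images of its two random ends under every $\ell_i$ have density at most $\Theta$. An inner vertex $p_S$ can be written as $Z\pm\omega v_i$, where $\omega$ is uniform on $[-r_k,r_k]$ and independent of $Z$, and $\ell_i(Z)$ is the image of one end plus an independent variable. Indeed, if $S\cap\{1,2,3\}$ is $\{i\}$ or $\{1,2,3\}\setminus\{i\}$, take for $\omega$ the perturbation of $t_3$. Otherwise take that of $t_i$, for some $i\in S$ with $i>3$. By Fubini's theorem, this vertex has density at most $C\Theta/r_k$. So do its images under all the $\ell_j$, because its support is bounded.

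Applying this to $W_\kappa$ and then to its wires gives $\chi_p\leq2^{Ck^2}\mu_k^{-7/8}\leq\mu_k^{-9/10}$.
\end{proof}

Call $p\in F$ \emph{ordinary} if it is neither a hub, nor a port, nor one of the points $p^k$. We now define the object $z$. On the cell of an ordinary point $p$ of level $k$, let $z$ be a continuous function with compact support in $\Gamma_p$, with values in $[0,2\mu_k^{1/10}]$, and equal to the upper bound on the support of $\chi_p$. On the cell of $p^{k_0}$ do the same, with upper bound $\mu_{k_0}/|P_{k_0}'|$. Elsewhere put $z=0$. Each level has finitely many cells and the upper bounds tend to $0$, so $z$ is continuous. Its support is a compact subset of $\Omega$.

The functions
\[
e_{k_0}\coloneqq-\mu_{k_0}^{-1}1_{P_{k_0}},\qquad e_k\coloneqq\mu_k^{-1}1_{P_k}\quad(k>k_0)
\]
are orthonormal. The choice of $P_k'$ gives
\begin{equation}\label{close}
\big\|\mu_k\chi_{p^k}-|e_k|\big\|^2\leq\mu_k,\qquad\|z+e_{k_0}\|\leq C\mu_{k_0}^{1/10}.
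\end{equation}
In particular we may assume $\|z\|\leq2$.

\subsection{Two estimates}
The first estimate says that a non-negative function which nearly fits the data nearly passes the tests.

\begin{lem}\label{Certificate}
Let $f\in B$, $u\coloneqq f-z$ and $\gamma_k\coloneqq\langle u,e_k\rangle$. Then $L_\nu(\gamma)\geq-C16^k\rho(u)$ for every $\nu=(k,j)$.
\end{lem}

\begin{proof}
Write $\rho=\rho(u)$. For every Borel set $J\subseteq\R$, the integral of $u$ over $\Omega\cap\ell_i^{-1}(J)$ equals that of $E_iu$, so it is $O(\rho)$. Outside $H$ we have $u=f\geq0$. Taking $J=\R\setminus J_i$ and using \eqref{H}, we get $\int_{\Omega\setminus H}|u|=O(\rho)$. Put $M(p)\coloneqq\int_{\Gamma_p}u$. Taking $J=J_\Lambda$, we find
\[
\sum_{p\in\Lambda}M(p)=O(\rho)\qquad\text{for every line }\Lambda.
\]
Also $M\geq0$ at hubs and ports, since $z$ vanishes on their cells.

The inner vertices of a wire $W$ are connected by lines of the first kind. Hence $M=c_W\sigma_W+O(\rho)$ on them, for some number $c_W$. Extend each $\sigma_W$ by zero, and let $M'\coloneqq M-\sum_Wc_W\sigma_W$, the sum being over all wires. Then $M'$ has the same line sums as $M$, and it is $O(\rho)$ at the inner vertices of the wires. The lines of the second and third kinds now give
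\[
M'=O(\rho)\ \text{ at the hubs},\qquad M'=\hat\kappa\,\sigma_{W_\kappa}+O(\rho)\ \text{ on }W_\kappa,
\]
where $\hat\kappa$ is the value of $\sigma_{W_\kappa}M$ at the base. In particular $\hat m_k=\mu_k\gamma_k$.

Fix an inequality, and sum $M'$ over its hub and its ports. The result is its left-hand side at the values $\hat\kappa$, up to $O(\rho)$. It also equals the corresponding sum of $M$, because the two ends of a wire have opposite signs. That sum is non-negative, and we conclude by (I).
\end{proof}

For $\nu=(k,j)$, let $w_\nu$ and $w_\nu'$ be the unit vectors in the directions of
\[
(1-\lambda_\nu)e_k+\lambda_\nu e_{k+1}\qquad\text{and}\qquad(1-\lambda_\nu)e_{k+1}-\lambda_\nu e_k,
\]
respectively. The second estimate provides a very accurate approximate solution near $z+w_\nu$.

\begin{lem}\label{Approx}
For every $\nu=(k,j)$ there is $y_\nu\in B$ such that
\[
\dist(y_\nu,A)\leq2^{Ck^2}\tau_{\nu+1},\qquad\|y_\nu-z-w_\nu\|\leq C4^{-k}.
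\]
\end{lem}

\begin{proof}
For each cube $W$, the function $g_W\coloneqq\sum_{p\in W}\sigma_W(p)\chi_p$ is a ghost, because the two vertices of an $i$-edge have opposite signs and the same $\ell_i(Y_p)$. For an unknown $\kappa$ let $g_\kappa\coloneqq g_{W_\kappa}+\sum\pm g_W$, where the sum runs over its wires and the signs are those of the occurrences. The terms at the ports cancel. At a hub $p$, what remains is $\chi_p$ times the coefficient of $\kappa$ in the corresponding inequality.

Let $\gamma$ be the sequence of coefficients of $w_\nu$, which lie in $[0,1]$, and give the unknowns the values in (II). Only those of levels $k-1$, $k$ and $k+1$ can be non-zero. Let $g$ be the combination of the ghosts $g_\kappa$ with these coefficients. Then:
\begin{itemize}
\item $g=\pm\gamma_l\mu_l\chi_{p^l}$ on $P_l$, with the minus sign only for $l=k_0$;
\item $|g|\leq z$ on the cells of ordinary points, by (II) and Lemma \ref{Density};
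\item $g=L_{\nu'}(\gamma)\chi_p$ on the cell of the hub $p$ of the test $\nu'$;
\item $g=0$ elsewhere.
\end{itemize}
We have $L_{\nu'}(\gamma)\geq0$ for $\nu'\leq\nu$: at level $k$ it has the sign of $\lambda_\nu-\lambda_{\nu'}$, and at lower levels its negative term vanishes. So $z+g\in A$ can be negative only on the cells of the tests $\nu'>\nu$ of level $k$ or $k+1$. Since $|L_{\nu'}(\gamma)|\leq\tau_{\nu'}$, Lemma \ref{Density} and \eqref{tau} give $\|(z+g)^-\|\leq2^{Ck^2}\tau_{\nu+1}$.

Thus $y_\nu\coloneqq(z+g)^+$ satisfies the first estimate. By the list above and \eqref{close},
\[
\|y_\nu-z-w_\nu\|\leq2\mu_k^{1/2}+C\mu_{k-1}^{1/10}+2^{Ck^2}\mu_k\leq C4^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Three}]
Let $b^0=0$, so that $\|u^n\|\leq\|z\|\leq2$. For $\nu=(k,j)$, let $n_\nu$ be the first $n$ such that
\[
\rho(u^n)\leq2^{-2^{k-1}}\tau_\nu.
\]
These thresholds decrease, so $n_\nu$ is non-decreasing. Proposition \ref{Basic}~1) gives $n_\nu\leq C2^{2^k}\tau_\nu^{-2}$. For the first pair $\nu$ we read $n_{\nu-1}$ as $0$.

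Apply Proposition \ref{Basic}~2) with $y=y_\nu$ at each step from $n_{\nu-1}$ to $n_\nu$. By Lemma \ref{Approx} and \eqref{tau}, the accumulated error is at most
\[
d\,n_\nu\dist(y_\nu,A)^2\leq2^{Ck^2}2^{2^k}(\tau_{\nu+1}/\tau_\nu)^2\leq2^{Ck^2-2^k}\leq C4^{-k}.
\]
Replacing $y_\nu$ by $z+w_\nu$, we obtain
\begin{equation}\label{wait}
\|u^{n_\nu}-w_\nu\|^2\leq\|u^{n_{\nu-1}}-w_\nu\|^2+C4^{-k}.
\end{equation}

Next, $w_{\nu+1}=\cos\theta\,w_\nu+\sin\theta\,w_\nu'$ for some $0<\theta\leq2^{1-k}$, also when $j=2^k-1$. Lemma \ref{Certificate} and the definition of $n_\nu$ give
\[
\langle u^{n_\nu},w_\nu'\rangle\geq-C16^k2^{-2^{k-1}}\geq-C4^{-k}.
\]
Therefore
\begin{equation}\label{turn}
\begin{split}
\|u^{n_\nu}-w_{\nu+1}\|^2-\|u^{n_\nu}-w_\nu\|^2&=2(1-\cos\theta)\langle u^{n_\nu},w_\nu\rangle-2\sin\theta\,\langle u^{n_\nu},w_\nu'\rangle\\
&\leq C4^{-k}.
\end{split}
\end{equation}
There are $2^k$ pairs of level $k$, the first vector $w_\nu$ is $e_{k_0}$, and $u^0=-z$. Adding up \eqref{wait} and \eqref{turn}, and using \eqref{close}, we get
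\[
\|u^{n_\nu}-w_\nu\|^2\leq C2^{-k_0}\qquad\text{for every }\nu.
\]
Hence $\langle u^{n_\nu},w_\nu\rangle\geq1-C2^{-k_0/2}$, which is positive for large $k_0$. Since $w_\nu$ tends weakly to $0$, this forces $n_\nu\to\infty$. For every $y\in A\cap B$ and every $n$, Fej\'er monotonicity now yields
\[
\|b^n-y\|\geq\limsup_\nu\langle b^{n_\nu}-y,w_\nu\rangle=\limsup_\nu\langle u^{n_\nu},w_\nu\rangle\geq1-C2^{-k_0/2}.
\]
By \eqref{close}, $\|z\|\to1$ as $k_0\to\infty$. It remains to choose $k_0$ large enough.
\end{proof}

\section{Sharpness: one or two directions}
By a \emph{Lipschitz domain} we mean a bounded connected open set with Lipschitz boundary.

\begin{thm}\label{Two}
Let $d\leq2$ and $z\in B$. Assume that $\Omega$ is a Lipschitz domain and that $z$ has compact essential support in $\Omega$. Then, from any starting point, each of the four projection sequences converges in norm to a point of $A\cap B$. The support condition can be dropped if $d=1$, or if $\Omega$ is a parallelogram with sides parallel to $v_1$ and $v_2$.
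\end{thm}

\begin{rmk}
For the two marginals on the unit square, the projection on $V$ is $E_1+E_2-E_1E_2$, which is not positive, and $V$ contains the positive constants. So, even apart from the codimension, the conditions of \cite{BB} do not apply. Neither does the disjointness condition of \cite{BM}, since each horizontal constraint meets each vertical one.
\end{rmk}

For $d=1$ the monotonicity argument of \cite{BB} suffices: for $n\geq1$ we have $q^n=E_1r^{n-1}\geq0$, hence $0\leq b^{n+1}\leq b^n$. From now on $d=2$. After a linear change of coordinates, $V_1$ and $V_2$ consist of the functions of $x$ and of $y$ respectively. We only use \eqref{step} and Proposition \ref{Basic}, so we may discard the first term and assume $b^0\geq0$.

\begin{lem}\label{Split}
We can write $q^n=\phi^n(x)+\psi^n(y)$ with $\sum_n(\|\phi^n\|^2+\|\psi^n\|^2)<\infty$.
\end{lem}

\begin{proof}
Ne\v{c}as' inequality states that, on a Lipschitz domain, $\|g\|\leq C\|\nabla g\|_{H^{-1}(\Omega)}$ for every $g\in L^2(\Omega)$ with mean zero \cite[Chapter I, \S2]{GR}. Let $q=\phi(x)+\psi(y)\in V_1+V_2$, where $\phi$ has mean zero. Then $\nabla\phi=(\partial_xq,0)$, so $\|\phi\|+\|\psi\|\leq C\|q\|$. Thus $V=V_1+V_2$, and Proposition \ref{Basic}~1) concludes the proof.
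\end{proof}

\begin{lem}\label{Lone}
The sequence $\{b^n\}$ converges in $L^1(\Omega)$.
\end{lem}

\begin{proof}
Let $b\in A\cap B$ be the weak limit. We extend $b$ and $b^n$ by zero, and write $f_h\coloneqq f(\cdot+h)$. It suffices to prove that $w^n\coloneqq b^n-b^{m_n}\to0$ in $L^1$ for arbitrary $m_n\geq n$.

Fix a horizontal vector $h$ and $\epsilon>0$. Put $g^n\coloneqq w^n_h-w^n$ and $S\coloneqq\{\min(b,b_h)>\epsilon\}$. Proposition \ref{Basic}~1), with $b$ in place of $z$, shows that $\sum_kr^k$ converges in $L^1(\{b>\epsilon\})$. Since $w^n=\sum_{n\leq k<m_n}(q^k-r^k)$, the function $g^n$ agrees on $S$ with a function of $x$, up to an error which tends to $0$ in $L^1(S)$. Hence
\[
\|g^n\|_{L^1(S)}=\int\Big|\int1_Sg^n\,dy\Big|\,dx+o(1)\leq\|g^n\|_{L^1(\R^2\setminus S)}+o(1),
\]
where we used $E_1w^n\to0$. Positivity and weak convergence give
\[
\limsup_n\|g^n\|_{L^1(\R^2\setminus S)}\leq2\int_{\R^2\setminus S}(b+b_h).
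\]
Letting $\epsilon\to0$, we obtain $\limsup_n\|w^n_h-w^n\|_1\leq4\|b_h-b\|_1$. The same holds for vertical $h$.

Let $\tilde w^n$ be the average of $w^n_h$ over $h\in[0,t]^2$. By the triangle inequality and Fatou's lemma, $\limsup_n\|\tilde w^n-w^n\|_1$ tends to $0$ with $t$. For fixed $t$, the functions $\tilde w^n$ are uniformly bounded, have uniformly bounded supports, and tend to $0$ pointwise by weak convergence. Therefore $w^n\to0$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Two}]
Say that a sequence is \emph{tame} on a set if its squares are uniformly integrable there. By Lemma \ref{Lone} and Vitali's theorem, it suffices to show that $\{b^n\}$ is tame on $\Omega$; the convergence of $\{a^n\}$ then follows from $q^n\to0$. The sequences $\{E_ib^n\}$ converge in norm, so they are tame. In this proof constants may depend on anything except $n$, $m$ and the point $(x,y)$.

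Let $K$ be the essential support of $z$, and let $K_1,K_2$ be its projections on the axes. Choose $\epsilon>0$ such that every open square of half-side $\epsilon$ centred in $K$ lies in $\Omega$. Since $z=0$ for $x\notin K_1$, we have
\begin{equation}\label{zero}
\int_{\{x\notin K_1\}}b^n|\phi|\leq\|E_1u^n\|\,\|\phi\|\qquad\text{for every }\phi\in V_1,
\end{equation}
and similarly in the other direction. We also use the following fact, which is proved by squaring and summing: for non-negative $w^n,h^n\in L^2(S)$,
\begin{equation}\label{energy}
w^{n+1}\leq w^n+h^n,\quad\sum_n\int_S\big(2w^nh^n+(h^n)^2\big)<\infty\quad\Longrightarrow\quad\sup_nw^n\in L^2(S).
\end{equation}
We treat three regions of $\Omega$ separately.

\smallskip
1) \emph{The region $x\notin K_1$, $y\notin K_2$.} Apply \eqref{energy} with $w^n=b^n$ and $h^n=|\phi^n|+|\psi^n|$. The series converges by \eqref{zero}, Lemma \ref{Split} and Proposition \ref{Basic}~1).

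\smallskip
2) \emph{The region $x\notin K_1$, $y\in K_2$, and the symmetric one.} The set $K_2$ is covered by finitely many open intervals $J$ such that $I\times J\subseteq\Omega$ for some open interval $I$. Fix such a pair. For $y\in J$, let $\bar b^n(y)$ be the mean of $b^n(\cdot,y)$ over $I$, and let $\bar\phi^n$ be the mean of $\phi^n$ over $I$. Then $0\leq\bar b^n\leq CE_2b^n$ and $|\bar\phi^n|\leq C\|\phi^n\|$. Jensen's inequality gives $\bar b^{n+1}\geq(\bar b^n-\bar\phi^n-\psi^n)^+$. Since $\alpha^+-\beta^+\leq(\alpha-\beta)^+$, the functions $w^n\coloneqq(b^n-\bar b^n)^+$ satisfy
\[
w^{n+1}\leq w^n+|\phi^n-\bar\phi^n|,\qquad w^n\leq b^n.
\]
The term $\psi^n$ has disappeared, so \eqref{zero} and \eqref{energy} apply on $\{x\notin K_1,\ y\in J\}$. Hence $b^n\leq w^n+CE_2b^n$ is tame there.

\smallskip
3) \emph{The region $x\in K_1$, $y\in K_2$.} Cover it by finitely many open squares $I\times J$ of half-side $\epsilon$ centred at points of the region. Fix one of them, with centre $(x_0,y_0)$, and take an open rectangle $I_0\times J_0\subseteq\Omega\cap(I\times J)$ containing the centre. There are points $(x_0,y')$ and $(x',y_0)$ in $K$. Let $I\times J'$ and $I'\times J$ be the squares of half-side $\epsilon$ centred at them, which lie in $\Omega$. Let $(\xi,\eta')$ and $(\xi',\eta)$ be independent random points, with densities proportional to $\min(z,1)$ on $I_0\times J'$ and on $I'\times J_0$ respectively. This is possible because both open rectangles meet $K$.

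For $m\leq n$ put $\Sigma_{m,n}\coloneqq-\sum_{m\leq k<n}q^k$, and let $r\coloneqq\sum_kr^k$. From \eqref{step} we obtain
\begin{equation}\label{Lindley}
-b^m-r\leq\Sigma_{m,n}\leq b^n,\qquad b^n\leq b^0+\max_{m\leq n}\Sigma_{m,n}.
\end{equation}
The last inequality follows by induction, as for Lindley's recursion in queueing theory. Since $\Sigma=\Sigma_{m,n}$ is a function of $x$ plus a function of $y$, on $\Omega\cap(I\times J)$ we have
\[
\Sigma(x,y)=\Sigma(x,\eta')+\Sigma(\xi',y)+\Sigma(\xi,\eta)-\Sigma(\xi,\eta')-\Sigma(\xi',\eta).
\]
All five points on the right lie in $\Omega$. We take expectations, using the upper bound for $\Sigma$ in \eqref{Lindley} in the first three terms and the lower bound in the last two. The variables $\eta'$, $\xi'$ and $(\xi,\eta)$ have bounded densities, while $(\xi,\eta')$ and $(\xi',\eta)$ have densities at most $Cz$. Thus, almost everywhere,
\[
\Sigma_{m,n}\leq C\Big(E_1b^n+E_2b^n+\|b^n\|+\langle b^m,z\rangle+\int_\Omega rz\Big).
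\]
The last three terms are bounded by Proposition \ref{Basic}. By \eqref{Lindley}, $b^n\leq b^0+C(1+E_1b^n+E_2b^n)$ on $\Omega\cap(I\times J)$, so $\{b^n\}$ is tame there.

\smallskip
Finally, let $\Omega=I\times J$ and let $z\neq0$ have arbitrary support. Then the argument in 3) applies to the whole of $\Omega$, with $I'=I_0=I$ and $J'=J_0=J$.
\end{proof}

\begin{coro}
Let $\Omega\subset\R^2$ be a Lipschitz domain, and fix $d$ directions and one of the four algorithms. The algorithm converges in norm for every compactly supported non-negative object in $L^2(\Omega)$ and every starting point if and only if $d\leq2$.
\end{coro}

\begin{rmk}
Two questions remain. The object in Theorem \ref{Three} is continuous but oscillates on very fine scales, and we do not know whether it can be chosen Lipschitz or smooth. We also do not know whether the support condition in Theorem \ref{Two} can be removed on every convex domain.
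\end{rmk}

\end{document}
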